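\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\Over}{\mathsf{over}}
\newcommand{\Full}{\mathsf{full}}
\newcommand{\Rej}{\mathsf{reject}}

\title{Monotone Phenotypes in Rational Ensemble Logic\\ Have No Effective Syntax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
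\noindent
\textbf{Objective:} A phenotype is monotone if adding annotations never removes a record from its
cohort. Zhang, Hao, Huang, Li, and Cui proved that the negation-free formulas of Rational Ensemble
Logic (QEL) are monotone over labeled interval ensembles. We ask how far this criterion can be
extended.
\textbf{Materials and methods:} We associate a formula with each instance of Post's correspondence
problem. The formula is monotone if the instance has no solution, and every equivalent formula,
once known to be monotone, gives a checkable proof that there is no solution.
\textbf{Results:} From any algorithm that enumerates monotone QEL formulas, we compute a monotone
formula equivalent to none of them. It has one atomic proposition and no modal operators. In
particular, some monotone phenotype has no negation-free definition. The construction also shows
that, over finite relational structures, neither the monotone first-order sentences nor those
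preserved under extensions have an effective syntax. In contrast, a monotone existential formula
whose modalities apply only to Boolean combinations of atoms can always be rewritten without negated
labels, if comparisons of time points are allowed.
\textbf{Conclusions:} No recursively enumerable fragment of QEL defines exactly its monotone
phenotypes. The results use no complexity-theoretic hypothesis.
\end{abstract}

\section{Introduction}\label{sec:intro}

Cohort discovery selects the records whose annotations exhibit a specified temporal pattern.
\citet{zhang2026} introduced Rational Ensemble Logic (QEL) to specify such patterns, or
\emph{phenotypes}, over rational time. Annotations can be incomplete: a scorer may overlook an
event, and a detector may report only part of it. An investigator therefore needs to know whether a
selected record would still be selected if the missing annotations were restored. The
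specifications that always give this guarantee are called \emph{monotone}.

\citet[Proposition~5]{zhang2026} prove that formulas without negation are monotone. They observe
that some formulas with negation are monotone too, and leave exclusion conditions to separate
analysis. Two improvements suggest themselves. The first is a converse, stating that every monotone
formula has a negation-free equivalent. If that fails, the second is a more liberal grammar, type
system, or proof calculus that admits only monotone formulas and admits at least one definition of
each monotone phenotype. A query builder based on it would guarantee monotonicity without giving up
any monotone query.

We show that neither improvement is possible. Every effective method of producing monotone QEL
formulas misses some monotone phenotype altogether: it produces none of the formulas that define
that phenotype.

This is stronger than the undecidability of monotonicity. An undecidable semantic property can
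still have a simple syntax up to equivalence. Preservation under homomorphisms of finite structures
is undecidable, for example, yet the existential positive sentences define exactly the first-order
properties that are so preserved~\citep{rossman2008}. Our argument must therefore deal with all
equivalent formulas at once.

\subsection{Contributions}

\begin{description}
\item[C1 (Impossibility).] For every recursively enumerable set of monotone QEL formulas, we
  construct a monotone formula with no equivalent in the set. One label suffices, and the
  inequivalence is witnessed on records made of bounded half-open intervals
  (Theorem~\ref{thm:main}).
\item[C2 (Consequences for specification).] The converse of the negation-free criterion fails. No
  algorithm makes all formulas monotone while preserving the meaning of those that already are.
  Every consistent, recursively axiomatized extension of Peano arithmetic misses some monotone
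  phenotype, in that it proves none of its definitions monotone (Corollary~\ref{cor:spec}).
\item[C3 (A fragment with a converse).] For existential formulas whose modalities apply only to
  Boolean combinations of atoms, the converse holds once comparisons of time points are allowed
  (Proposition~\ref{prop:flat}). This fragment contains the seizure specifications of
  \citet{zhang2026}.
\item[C4 (Finite structures).] The impossibility extends to monotone first-order sentences on
  finite relational structures, and to sentences preserved under extensions of such structures
  (Theorem~\ref{thm:finite}).
\end{description}

\subsection{Organization}

Section~\ref{sec:background} explains the idea and reviews related results.
Section~\ref{sec:qel} fixes the definitions. Section~\ref{sec:tables} gives the construction on
finite ordered structures, and Section~\ref{sec:records} transfers it to annotated records.
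Section~\ref{sec:applications} derives the consequences, and Section~\ref{sec:conclusion}
concludes. The Appendix contains the proofs of Lemma~\ref{lem:collapse} and
Theorem~\ref{thm:finite}.

\section{Background}\label{sec:background}

\subsection{Missing Annotations by Example}\label{subsec:example}

Consider a window that contains at most one tonic annotation and at most one clonic annotation, and
ask which kind occurs first. If the window holds one annotation, either answer can be produced by
adding the other, before or after it. If the window holds both, either answer can be produced by
deleting one. A single added annotation can thus replace one bit of information by an unrelated
bit. The smaller record does not reveal the new bit, and the larger record does not reveal the old
one.

We arrange many such windows in a table. With one annotation per window, the table spells a
certificate for one property. With two per window, it spells a certificate for a second property.
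Our formula accepts tables of the first kind and rejects tables of the second kind. We define it on
all other tables so that it is monotone whenever the two properties are incompatible.

Each kind of certificate is simple enough that one can decide whether a given formula treats all
tables of that kind correctly. Incompatibility of the two properties is undecidable. An effective
syntax for monotone formulas would give a way to confirm every case of incompatibility, and no such
way exists.

\subsection{Preservation Theorems}\label{subsec:related}

\emph{Monotonicity.} Over arbitrary structures, every monotone first-order sentence has a positive
equivalent~\citep{lyndon1959}. \citet{ajtai1987} showed that this fails over finite structures.
\citet{stolboushkin1995} gave an elementary proof and suggested that some other characterization
might exist. \citet{kuperberg2023} found a counterexample on finite words, which
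\citet{iosti2025} reduced to one predicate. \citet{dvorkin2026} studies the question for modal
logics. These counterexamples exclude the positive formulas as a complete syntax, but leave room for
other syntaxes. On finite words one does exist, because monotonicity of a regular language is
decidable.

\emph{Extensions.} \citet{tait1959} showed that existential sentences do not capture preservation
under extensions of finite structures. Following \citet{rosen1995}, \citet{dawar2021} excluded
every fixed level of quantifier alternation. To our knowledge, neither for monotonicity nor for
extensions has every effective syntax been excluded before (Table~\ref{tab:related}). A result of
that form is known for a different property, finiteness of query answers over a specially
constructed domain~\citep{stolboushkin1999}.

\begin{table}[t]
\caption{Classes of formulas shown not to capture a preservation property.}\label{tab:related}
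\centering\footnotesize
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Work} & \textbf{Property and models} & \textbf{Class excluded}\\
\midrule
\citet{ajtai1987}; \citet{stolboushkin1995} & Monotonicity, finite structures & Positive sentences\\
\citet{kuperberg2023} & Monotonicity, finite words and graphs & Positive sentences\\
\citet{tait1959} & Extensions, finite structures & Existential sentences\\
\citet{dawar2021} & Extensions, finite structures & Each fixed alternation level\\
Theorem~\ref{thm:main} & Monotonicity, annotated records & Every recursively enumerable class\\
Theorem~\ref{thm:finite} & Monotonicity and extensions, finite structures & Every recursively enumerable class\\
\bottomrule
\end{tabularx}
\end{table}

\emph{Borrowed techniques.} Dividing Post's problem into two tractable halves is the classical
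route to the undecidability of context-free intersection~\citep{barhillel1961}. Superposing labels
to make a letter ambiguous, and accepting all overfull inputs, are devices used by
\citet{kuperberg2023}. The passage from rational arithmetic to finite orders is a collapse argument
from constraint databases~\citep{paredaens1998,benedikt1998}; we prove the version we need. The new
ingredients are the table of Section~\ref{sec:tables}, in which one certificate turns into the
other, and its use against all equivalent formulas.

\subsection{Earlier Work on Ensemble Logic}

\citet{zhang2024} introduced the operators, and \citet{droste2026} studied them over discrete time.
For QEL, \citet{zhang2026} prove that model checking is decidable (their Theorem~3) and that
satisfiability over records is not (their Proposition~7). We reuse two devices from the latter
proof: testing equality by comparing translates of a label, and storing a tuple as a weighted sum of
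time points.

\section{Rational Ensemble Logic and Monotonicity}\label{sec:qel}

\subsection{Syntax and Semantics}

A \emph{record}, or labeled interval ensemble, $\varepsilon$ assigns to each atomic proposition $p$
a set $\varepsilon(p)\subseteq\Q$ that is a finite union of intervals with rational or infinite
endpoints. Atomic propositions are also called \emph{labels}. The formulas of QEL are
\[
\varphi,\psi::=p\mid\varphi_u\mid\neg\varphi\mid\varphi\wedge\psi\mid\varphi\vee\psi\mid
\Diamond_t\varphi\mid\Box_t\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi .
\]
A displacement $u$ is a sum of variables and rational constants. A radius $t$ is a strictly positive
sum of constants and absolute values of such terms. Each variable ranges over $\Q$,
$\Q\setminus\{0\}$, or $\Q_{>0}$; variables of the last kind are \emph{duration variables}.

At a time point $q$, the label $p$ holds if $q\in\varepsilon(p)$, and $\varphi_u$ holds if $\varphi$
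holds at $q+u$. The formulas $\Diamond_t\varphi$ and $\Box_t\varphi$ hold if $\varphi$ holds at
some, respectively every, point of $[q,q+t)$. Satisfaction is unchanged when the record and the time
point are translated together. We therefore evaluate closed formulas at $0$ and write
$\varepsilon\models\varphi$. Two closed formulas are \emph{equivalent} if the same records satisfy
them.

\begin{definition}[Monotonicity]
Write $\varepsilon\sqsubseteq\varepsilon'$ if $\varepsilon(p)\subseteq\varepsilon'(p)$ for all
labels $p$. A closed formula $\varphi$ is \emph{monotone} if $\varepsilon\models\varphi$ and
$\varepsilon\sqsubseteq\varepsilon'$ imply $\varepsilon'\models\varphi$. It is monotone \emph{on} a
class of records if this holds for $\varepsilon,\varepsilon'$ in the class.
\end{definition}

\begin{definition}[Effective syntax]\label{def:syntax}
An \emph{effective syntax} for a class of formulas is a recursively enumerable subset that contains
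an equivalent of every formula of the class.
\end{definition}

This covers decidable grammars, the formulas certified by an effective proof system, and separate
query languages with a computable translation into QEL. No algorithm for finding the equivalent
formula is required.

\subsection{First-Order Form}

An \emph{additive sentence} is a first-order sentence over $(\Q,+,<)$ with rational constants and
with labels as unary predicates. A record interprets $p$ by $\varepsilon(p)$. The sentence is
\emph{positive} if it is built from atoms $p(u)$ and label-free formulas by $\wedge$, $\vee$,
$\exists$, and $\forall$. Positive sentences are monotone, by induction on their structure.

\begin{lemma}\label{lem:fo}
\begin{enumerate}
\item From a closed QEL formula one can compute an equivalent additive sentence, which is positive
  if the formula is negation-free.
\item From an additive sentence over a finite non-empty set of labels one can compute an equivalent
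  closed QEL formula over those labels that has no modal operators.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The satisfaction clauses are first-order, and absolute values and variable domains are definable
without labels.

(2) Call a record \emph{trivial} if it assigns $\emptyset$ or $\Q$ to each of the given labels. In a
non-trivial record, the maximal intervals of some $\varepsilon(p)$ have a finite, non-empty set of
finite endpoints, so no nonzero translation preserves $\varepsilon(p)$. On such records we may
replace $p(u)$ by $p_u$, the equation $u=v$ by
\[
\mathrm{eq}(u,v):=\forall y\,\bigwedge\nolimits_p\,(p_{y+u}\leftrightarrow p_{y+v}),
\]
and $u<v$ by $\exists d\,\mathrm{eq}(u+d,v)$, where $y$ is fresh and $d$ is a fresh duration
variable. There are finitely many trivial cases, each defined by a conjunction of formulas
$\forall x\,p_x$ and $\forall x\,\neg p_x$. In each case the truth value of the sentence can be
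computed, because the theory of $(\Q,+,<)$ with rational constants is decidable. A case distinction
gives the formula.
\end{proof}

\section{Event Tables}\label{sec:tables}

In this section a \emph{structure} is a finite, non-empty linear order with seven relations. Five
are unary and are named by the \emph{letters} $\#$, $\mathtt{s}$, $\mathtt{a}$, $\mathtt{b}$, and
$\circ$ (blank). The other two, $P_0$ and $P_1$, have arity five. A \emph{sentence} is a first-order
sentence in these symbols, $<$, and equality. We write $\fA\sqsubseteq\fB$ if the two structures
have the same ordered universe and each of the seven relations of $\fA$ is contained in that of
$\fB$. A sentence is monotone if its truth is preserved along $\sqsubseteq$.

\subsection{Instances and Certificates}

An \emph{instance} $\Pi=(g,h)$ of Post's correspondence problem is a pair of morphisms from
$\{1,\ldots,k\}^*$ to $\{\mathtt{a},\mathtt{b}\}^*$. A \emph{solution} is a non-empty word $w$ with
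$g(w)=h(w)$. There is a computable sequence of instances $\Pi_e$ such that $\Pi_e$ has a solution
iff Turing machine $e$ halts on input $e$ (\citealp{post1946}; \citealp[Section~5.2]{sipser2013}).

\begin{lemma}[Diagonalization]\label{lem:diagonal}
From an algorithm that enumerates a set $W$ of unsolvable instances, one can compute an unsolvable
instance outside $W$.
\end{lemma}

\begin{proof}
Construct a machine $e$ that halts on input $n$ iff $\Pi_n\in W$. Then $\Pi_e$ is solvable iff
$\Pi_e\in W$. Since the members of $W$ are unsolvable, both statements are false.
\end{proof}

Fix $\Pi$. Suppose that every element of a structure has exactly one letter, and let $E$ be the set
of non-blank elements. The structure \emph{displays} the pair $(w,t)$ if the letters on $E$, read in
order, spell
\[
\#\,\mathtt{s}^{w_1}\;\#\,\mathtt{s}^{w_2}\cdots\#\,\mathtt{s}^{w_n}\;t,
\qquad w=w_1\cdots w_n\in\{1,\ldots,k\}^+,\quad t\in\{\mathtt{a},\mathtt{b}\}^* .
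\]
Elements with letter $\#$ are \emph{markers}, and those with letter $\mathtt{a}$ or $\mathtt{b}$ are
\emph{text elements}.

\begin{definition}[Certificate]
In a structure that displays $(w,t)$, a relation $R\subseteq E^2$ is a \emph{$g$-certificate} if it
is the graph of a nondecreasing function from the text elements to the markers under which the
preimage of the $i$th marker spells $g(w_i)$, for every $i$. An \emph{$h$-certificate} is defined
with $h$ in place of $g$.
\end{definition}

A $g$-certificate exists iff $t=g(w)$, and it is then unique; the same holds for $h$. Because $k$
and the words $g(j),h(j)$ are fixed, first-order formulas can state that a structure displays some
pair, and that a given definable relation is a certificate.

\subsection{The Sentence of an Instance}

A \emph{cell} is a pair $(u,v)\in E^2\times E^2$. For $v\in E^2$, \emph{row} $v$ consists of the
cells $(u,v)$ with $u\in E^2$. If $P_c(u,v,z)$ holds, the cell $(u,v)$ has an \emph{event} of
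\emph{color} $c\in\{0,1\}$ at the element $z$. We first define two sentences.
\begin{description}
\item[$\Over$:] Some element has two letters, or $P_c(\mathbf{x},z)$ and $P_c(\mathbf{x},z')$ hold
  for some color $c$, some quadruple $\mathbf{x}$, and some $z\ne z'$.
\item[$\Full$:] Every element has exactly one letter, the structure displays a pair, and every cell
  has an event.
\end{description}
Suppose that $\Full\wedge\neg\Over$ holds. Each cell is then either \emph{single}, with one event,
or \emph{double}, with one event of each color. Its \emph{value} is the color of its earliest event,
or $0$ if two events are at the same element. A row is \emph{single} if all of its cells are single.
Put
\[
R_v:=\{u\mid (u,v)\text{ has value }1\},\qquad
R^*:=\{v\mid\text{some double cell of row $v$ has value }1\}.
\]
These relations are first-order definable, the first with parameter $v$. Hence the following
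conditions are sentences.
\begin{description}
\item[$\Rej_1$:] For some single row $v$, the relation $R_v$ is not a $g$-certificate.
\item[$\Rej_2$:] No row is single, the double cells within each row have the same value, and $R^*$
  is an $h$-certificate.
\end{description}
The sentence of the instance is
\[
\theta_\Pi:=\Over\ \vee\ (\Full\wedge\neg\Rej_1\wedge\neg\Rej_2).
\]
Every single row holds a complete candidate for a $g$-certificate. When no single row remains, every
row has a double cell and can supply one bit of a candidate for an $h$-certificate.

\begin{proposition}\label{prop:monotone}
If $\Pi$ has no solution, then $\theta_\Pi$ is monotone.
\end{proposition}

\begin{proof}
Suppose that $\fA\sqsubseteq\fB$, $\fA\models\theta_\Pi$, and $\fB\not\models\theta_\Pi$. We derive
a solution.

The sentence $\Over$ is monotone and false in $\fB$, so it is false in $\fA$. Thus $\fA$ satisfies
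$\Full$, $\neg\Rej_1$, and $\neg\Rej_2$. Each element has a letter in $\fA$ and at most one in
$\fB$, so the letters agree. The two structures therefore display the same pair $(w,t)$ and have the
same cells, and $\fB\models\Full$. It follows that $\fB$ satisfies $\Rej_1$ or $\Rej_2$. Moreover, a
cell that is single in $\fB$, or double in $\fA$, has the same events in both structures.

A row that is single in $\fB$ is single in $\fA$, with the same values. Hence $\Rej_1$ in $\fB$
would imply $\Rej_1$ in $\fA$. So $\fB\models\Rej_2$, and $t=h(w)$.

Assume that $\fA$ has no single row. Then each row has a double cell in $\fA$, and every such cell
has the value common to the double cells of that row in $\fB$. The relation $R^*$ is thus the same
in both structures, and $\fA\models\Rej_2$, a contradiction. So $\fA$ has a single row $v$. Since
$\Rej_1$ fails in $\fA$, the relation $R_v$ is a $g$-certificate. Therefore $g(w)=t=h(w)$.
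\end{proof}

\subsection{Test Structures}

We now define two families of structures. The first depends only on $g$, and the second only on $h$.

\begin{definition}[Test structures]\label{def:test}
Let $L\ge0$ and $w\in\{1,\ldots,k\}^+$. Each of the structures $\fA_L(w)$ and $\fB_L(w)$ begins with
its non-blank elements. These are followed by one block of blanks for each cell, in the
lexicographic order of the cells.
\begin{enumerate}
\item $\fA_L(w)$ displays $(w,g(w))$. Let $\sigma\colon E^2\to\{0,1\}$ be the characteristic
  function of its $g$-certificate. Each block has $2L+1$ elements. The cell $(u,v)$ has one event,
  at the middle element of its block, with color $\sigma(u)$.
\item $\fB_L(w)$ displays $(w,h(w))$. Let $\tau\colon E^2\to\{0,1\}$ be the characteristic function
  of its $h$-certificate. Each block has $2L+2$ elements. The cell $(u,v)$ has one event at each of
  the two middle elements of its block. The earlier has color $\tau(v)$ and the later has color
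  $1-\tau(v)$.
\end{enumerate}
The relations $P_0$ and $P_1$ contain no other tuples. A sentence \emph{$L$-separates} $\Pi$ if, for
every $w$, it is true in $\fA_L(w)$ and false in $\fB_L(w)$.
\end{definition}

\begin{lemma}\label{lem:separates}
The sentence $\theta_\Pi$ $L$-separates $\Pi$ for every $L\ge0$.
\end{lemma}

\begin{proof}
All test structures satisfy $\Full\wedge\neg\Over$. In $\fA_L(w)$ every row $v$ is single and $R_v$
is the $g$-certificate, so neither rejection condition holds. In $\fB_L(w)$ every cell of row $v$ is
double with value $\tau(v)$, so $\Rej_2$ holds.
\end{proof}

\begin{lemma}[Separation is decidable]\label{lem:decidable}
Given $\Pi$, $L$, and a sentence $\chi$, one can decide whether $\chi$ $L$-separates $\Pi$.
\end{lemma}

\begin{proof}
Name a non-blank element of $\fA_L(w)$ by a position $i$ of $w$ and a tag. The tag says whether the
element is the $i$th marker, the $j$th letter $\mathtt{s}$ after that marker, or the $j$th letter of
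$g(w_i)$. Name a blank by the four non-blank elements of its cell and its place in the block. Every
element then has a unique name that consists of at most four positions of $w$ and a tag from a finite
set depending only on $\Pi$ and $L$.

Whether a name is in use, and whether named elements satisfy an atomic formula, is determined by the
tags, the symbols of $w$ at the positions, and the relative order of the positions. In particular,
$\sigma(e,e')=1$ iff $e$ is a text element and $e'$ is the marker named by the same position.

Replace each existential quantifier of $\chi$ by a disjunction over the tags followed by existential
quantifiers over positions, restricted to names in use. Treat universal quantifiers dually, and
replace atoms by their descriptions. This computes a first-order sentence about words that holds in
$w$ iff $\fA_L(w)\models\chi$. The same procedure applies to $\fB_L(w)$, with $h$ in place of $g$.
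A first-order sentence about words can be converted effectively into a finite
automaton~\citep{buchi1960}. It remains to check that the first automaton accepts every non-empty
word and that the second accepts none.
\end{proof}

\begin{lemma}[A solution prevents separation]\label{lem:solution}
Let $\chi$ be a monotone sentence of quantifier rank $r$. If $\Pi$ has a solution, then $\chi$ does
not $2^r$-separate $\Pi$.
\end{lemma}

\begin{proof}
Put $L=2^r$ and let $w$ be a solution. Then $\fA_L(w)$ and $\fB_L(w)$ display the same pair, so we
may identify their non-blank elements and their cells. Obtain $\fC$ from $\fB_L(w)$ by deleting from
each cell $(u,v)$ the event of color $1-\sigma(u)$, keeping all elements. Thus
$\fC\sqsubseteq\fB_L(w)$, and the remaining event of $(u,v)$ has color $\sigma(u)$.

Call a blank \emph{idle} if it occurs in no tuple of $P_0$ or $P_1$. The non-idle parts of $\fC$ and
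$\fA_L(w)$ are isomorphic. Under this isomorphism the maximal runs of idle elements lie in
corresponding places, and every run has length at least $L$. Any two linear orders with at least
$2^r$ elements are indistinguishable in the $r$-round Ehrenfeucht--Fra\"{\i}ss\'e
game~\citep[Theorem~3.6]{libkin2004}. The duplicator therefore wins the $r$-round game on $\fC$ and
$\fA_L(w)$ by following the isomorphism on non-idle elements and a winning strategy for linear orders
within each pair of runs.

If $\fA_L(w)\models\chi$, it follows that $\fC\models\chi$, and monotonicity gives
$\fB_L(w)\models\chi$.
\end{proof}

\begin{proposition}\label{prop:ordered}
From an algorithm that enumerates a set $\cS$ of monotone sentences, one can compute a monotone
sentence that is equivalent to no member of $\cS$ on structures.
\end{proposition}

\begin{proof}
Let $W$ be the set of instances that are $2^r$-separated by some $\chi\in\cS$, where $r$ is the
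quantifier rank of $\chi$. Lemma~\ref{lem:decidable} turns the enumeration of $\cS$ into an
enumeration of $W$. By Lemma~\ref{lem:solution}, all members of $W$ are unsolvable.
Lemma~\ref{lem:diagonal} yields an unsolvable instance $\Pi\notin W$, and $\theta_\Pi$ is monotone
by Proposition~\ref{prop:monotone}. By Lemma~\ref{lem:separates}, every sentence equivalent to
$\theta_\Pi$ $L$-separates $\Pi$ for all $L$. Since $\Pi\notin W$, no such sentence belongs to
$\cS$.
\end{proof}

\section{From Structures to Records}\label{sec:records}

To transfer Proposition~\ref{prop:ordered}, we encode structures as records. Two points need care.
The formula that we construct must be monotone on all records, including those that encode nothing.
The competing formulas may use addition and quantify over all of $\Q$, and we must show that this
gives them no extra power on the encodings.

Fix a label $p$. A record is \emph{plain} if $\varepsilon(p)$ is a finite union of bounded intervals
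$[a,b)$ and all other labels are empty.

\subsection{Encoding and Decoding}

List the seven relation symbols as $U_1,\ldots,U_7$. For a tuple $\mathbf{x}$ of at most five
rationals, put $\code{\mathbf{x}}:=\sum_l 2^{l-1}x_l$. For an integer $j$, \emph{track} $j$ of a
record is
\[
T_j:=\{x\in[0,1)\mid j+x\in\varepsilon(p)\}.
\]

\begin{definition}[Encoding]
Let $\fA$ be a structure with $n$ elements, and let $\beta\ge64$ be an integer. Put
$a_i:=\beta^{\,i-n-1}$ for $0\le i\le n+1$, and $\delta:=a_0$; note that $a_{n+1}=1$. Identify the
ordered universe of $\fA$ with $D:=\{a_1,\ldots,a_n\}$. The plain record $\Enc_\beta(\fA)$ has the
tracks
\[
T_0=\bigcup_{x\in D}[x,x+\delta),\qquad T_{-1}=[0,1)\setminus T_0,\qquad
T_j=\bigcup_{\mathbf{x}\in U_j}[\code{\mathbf{x}},\code{\mathbf{x}}+\delta)\quad(1\le j\le7),
\]
and its other tracks are empty.
\end{definition}

These sets lie in $[0,1)$, because $\code{\mathbf{x}}+\delta\le32/\beta$. By construction,
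$\fA\sqsubseteq\fB$ implies $\Enc_\beta(\fA)\sqsubseteq\Enc_\beta(\fB)$.

\begin{lemma}[Signs of sparse sums]\label{lem:sparse}
Let $c_0,\ldots,c_{n+1}$ be integers, not all zero, with $\sum_i|c_i|<\beta$. Then $\sum_ic_ia_i$
has the sign of the nonzero coefficient of largest index.
\end{lemma}

\begin{proof}
If that index is $m$, its term has absolute value at least $a_m$. The other terms contribute at most
$(\beta-1)a_m/\beta$ in absolute value.
\end{proof}

For an arbitrary record $\varepsilon$, an \emph{onset} is a point $x\in T_0$ such that
$(x-\eta,x)\cap T_0=\emptyset$ for some $\eta>0$. A record has finitely many onsets. If it has at
least one, let $\Dec(\varepsilon)$ be the structure whose universe is the ordered set of onsets and
in which $U_j(\mathbf{x})$ holds iff $j+\code{\mathbf{x}}\in\varepsilon(p)$.

\begin{lemma}[From sentences to formulas]\label{lem:lift}
From a monotone sentence $\theta$ one can compute a monotone closed QEL formula $\varphi$, with the
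single label $p$ and no modal operators, such that for all $\fA$ and all $\beta\ge64$,
\[
\Enc_\beta(\fA)\models\varphi\iff\fA\models\theta .
\]
\end{lemma}

\begin{proof}
Consider the following condition on a record $\varepsilon$:
\begin{equation}\label{eq:lift}
T_0\cap T_{-1}\ne\emptyset\quad\text{or}\quad
\bigl(T_0\cup T_{-1}=[0,1),\ \text{an onset exists, and }\Dec(\varepsilon)\models\theta\bigr).
\end{equation}
It is expressed by an additive sentence: restrict the quantifiers of $\theta$ to onsets and replace
$U_j(\mathbf{x})$ by $p(j+\code{\mathbf{x}})$. Let $\varphi$ be the formula that
Lemma~\ref{lem:fo} gives for this sentence.

\emph{Monotonicity.} Let $\varepsilon\sqsubseteq\varepsilon'$, where $\varepsilon$
satisfies~\eqref{eq:lift}. If tracks $0$ and $-1$ meet in $\varepsilon'$, we are done. Otherwise
they are disjoint in both records, so $\varepsilon$ satisfies the second alternative. The two tracks
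then partition $[0,1)$ in $\varepsilon$, and neither can be larger in $\varepsilon'$. Hence the
records have the same onsets, and $\Dec(\varepsilon)\sqsubseteq\Dec(\varepsilon')$. Since $\theta$
is monotone, $\varepsilon'$ satisfies the second alternative.

\emph{Correctness.} In $\Enc_\beta(\fA)$ the two tracks partition $[0,1)$, and the set of onsets is
$D$. Let $\mathbf{x}\ne\mathbf{y}$ be tuples over $D$ of the same length, at most five. By uniqueness
of binary expansions, some $a_i$ with $i\ge1$ has a nonzero total coefficient in
$\code{\mathbf{y}}-\code{\mathbf{x}}$. The absolute values of the coefficients of
$\code{\mathbf{y}}-\code{\mathbf{x}}-\delta$ sum to at most $63$. By Lemma~\ref{lem:sparse}, these
two numbers have the same nonzero sign. Thus
$\code{\mathbf{y}}\notin[\code{\mathbf{x}},\code{\mathbf{x}}+\delta)$, and
$\Dec(\Enc_\beta(\fA))=\fA$ follows.
\end{proof}

\begin{lemma}[From formulas to sentences]\label{lem:collapse}
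From a closed QEL formula $\psi$ one can compute an integer $\beta\ge64$ and a sentence
$\psi^\flat$ such that for every structure $\fA$,
\[
\Enc_\beta(\fA)\models\psi\iff\fA\models\psi^\flat .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:collapse}.
\end{proof}

\subsection{No Effective Syntax}

\begin{theorem}\label{thm:main}
Let $\cS$ be a recursively enumerable set of closed QEL formulas, each of which is monotone on plain
records. From an algorithm that enumerates $\cS$ one can compute a closed formula $\varphi$, with
the single label $p$ and no modal operators, such that
\begin{enumerate}
\item $\varphi$ is monotone on all records, and
\item every $\psi\in\cS$ disagrees with $\varphi$ on some plain record.
\end{enumerate}
In particular, the monotone QEL formulas have no effective syntax.
\end{theorem}

\begin{proof}
Each map $\Enc_\beta$ preserves $\sqsubseteq$ and produces plain records. By
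Lemma~\ref{lem:collapse}, $\{\psi^\flat\mid\psi\in\cS\}$ is therefore a recursively enumerable set
of monotone sentences. Proposition~\ref{prop:ordered} gives a monotone sentence $\theta$ equivalent
to none of them. Let $\varphi$ be the formula that Lemma~\ref{lem:lift} gives for $\theta$. It is
monotone, and each step of its construction is effective.

Let $\psi\in\cS$, and let $\beta$ be its integer from Lemma~\ref{lem:collapse}. Choose $\fA$ on
which $\psi^\flat$ and $\theta$ disagree. By Lemmas~\ref{lem:lift} and~\ref{lem:collapse}, $\psi$
and $\varphi$ disagree on $\Enc_\beta(\fA)$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Limits on Phenotype Specification}

\begin{corollary}\label{cor:spec}
\begin{enumerate}
\item Some monotone QEL formula with one label is equivalent to no positive additive sentence, and
  hence to no negation-free formula.
\item No algorithm maps every closed QEL formula to a monotone one and returns an equivalent formula
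  whenever its input is monotone.
\item Let $\mathcal{T}$ be a consistent, recursively axiomatized extension of Peano arithmetic.
  There is a monotone QEL formula $\varphi$ such that $\mathcal{T}$ does not prove the monotonicity
  of any formula equivalent to $\varphi$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply Theorem~\ref{thm:main} to the translations of the positive sentences under
Lemma~\ref{lem:fo}. For (2), the outputs of such an algorithm would form an effective syntax.

For (3), only finitely many labels matter to a formula, and model checking is decidable. That a
formula is not monotone is therefore a $\Sigma_1$ statement, witnessed by two finitely presented
records, and we formalize monotonicity as its negation. Peano arithmetic proves every true
$\Sigma_1$ statement. By consistency, every formula that $\mathcal{T}$ proves monotone is monotone.
These formulas are recursively enumerable, so Theorem~\ref{thm:main} applies.
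\end{proof}

In part~(3), the equivalence with $\varphi$ need only be true; it need not be provable in
$\mathcal{T}$.

\subsection{A Fragment with a Converse}

Call a closed formula $\exists\mathbf{x}\,\chi$ \emph{flat} if $\chi$ is quantifier-free and each of
its modal operators applies to a Boolean combination of labels. The tonic--clonic seizure
specification of \citet{zhang2026} is flat, as are their base and strict specifications of postictal
suppression. For flat formulas, the repair that Corollary~\ref{cor:spec}(2) excludes in general is
possible. The proof computes an upward closure; a similar argument is known for
existential--universal sentences on words~\citep{iosti2025}.

\begin{proposition}\label{prop:flat}
From a flat formula $\varphi$ one can compute a positive additive sentence that holds in
$\varepsilon$ iff some record $\varepsilon'\sqsubseteq\varepsilon$ satisfies $\varphi$. If $\varphi$
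is monotone, this sentence is equivalent to $\varphi$.
\end{proposition}

\begin{proof}
Move negations and displacements inward and pass to disjunctive normal form. The required sentence
can be formed for each disjunct separately. We may thus assume that the matrix is a conjunction of
formulas $\alpha_u$, $(\Box_t\alpha)_u$, and $(\Diamond_t\alpha)_u$, where each $\alpha$ is a
Boolean combination of labels. These say, respectively,
\[
\begin{gathered}
\forall z\,(z=u\rightarrow\alpha(z)),\qquad
\forall z\,(u\le z<u+t\rightarrow\alpha(z)),\\
\exists y\,\forall z\,\bigl(u\le y<u+t\wedge(z=y\rightarrow\alpha(z))\bigr).
\end{gathered}
\]
Hence $\varphi$ is equivalent to $\exists\mathbf{y}\,\forall z\,\mu$, where $\mu$ is a Boolean
combination of label-free formulas and atoms $\ell(z)$ for labels $\ell$. For each set $\Lambda$ of
labels of $\varphi$, obtain $\mu_\Lambda$ by setting $\ell(z)$ to true if $\ell\in\Lambda$ and to
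false otherwise. Take the positive sentence
\[
\exists\mathbf{y}\,\forall z\,\bigvee_\Lambda
\Bigl(\mu_\Lambda(\mathbf{y},z)\wedge\bigwedge_{\ell\in\Lambda}\ell(z)\Bigr).
\]
If $\varepsilon'\sqsubseteq\varepsilon$ satisfies $\varphi$, this sentence holds in $\varepsilon$:
at $z$, choose the set of labels true there in $\varepsilon'$. Conversely, fix a witness
$\mathbf{y}$ in $\varepsilon$. By quantifier elimination for $(\Q,+,<)$, each disjunct holds on a
finite union of intervals with rational or infinite endpoints. Assign to $z$ the first $\Lambda$
whose disjunct holds at $z$. This defines a record $\varepsilon'\sqsubseteq\varepsilon$ that
satisfies $\varphi$.
\end{proof}

\subsection{Finite Relational Structures}

The construction also applies without a built-in order. A first-order sentence is monotone on finite
relational structures if it stays true when tuples are added to any of the relations. It is
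\emph{preserved under extensions} if it stays true on passing from an induced substructure to a
larger finite structure.

\begin{theorem}\label{thm:finite}
Take equivalence and preservation over finite relational structures. For each of the following
classes there is a finite vocabulary over which it has no effective syntax:
\begin{enumerate}
\item the monotone first-order sentences;
\item the first-order sentences preserved under extensions.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\subsection{Scope and Assumptions}

Theorem~\ref{thm:main} concerns fragments of QEL and languages that translate effectively into it.
Some restriction of this kind is necessary. The statements ``some
$\varepsilon'\sqsubseteq\varepsilon$ satisfies $\varphi$'' are all monotone and define every
monotone QEL phenotype. However, evaluating them on the record in which every label holds everywhere
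is the undecidable satisfiability problem.

The formulas that we construct are artificial, and the records that distinguish them have unbounded
size and precision. The results do not say that a particular clinical specification is hard to
analyze. They apply to guarantees that are meant to hold for all records, or for all plain records.

\section{Conclusion}\label{sec:conclusion}

The negation-free criterion of \citet{zhang2026} misses some monotone phenotypes, and so does every
sound, recursively enumerable extension of it. One label, displacement, Boolean connectives, and
quantifiers suffice for this. The cause is that added annotations can replace one certificate by
another, while neither the initial nor the final record contains both.

Complete criteria must therefore be sought for fragments. Proposition~\ref{prop:flat} gives one for
flat formulas. We do not know whether the monotone existential formulas with arbitrarily nested
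modalities have an effective syntax.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:collapse}}\label{app:collapse}

\emph{Removing the label.} Translate $\psi$ into an additive sentence by Lemma~\ref{lem:fo}, and
replace all labels other than $p$ by false. In an encoded structure, $p(t)$ is equivalent to
\[
\begin{aligned}
&\exists y\in D\,(y\le t<y+\delta)\\
\vee\ &\bigl(-1\le t<0\ \wedge\ \neg\exists y\in D\,(y\le t+1<y+\delta)\bigr)\\
\vee\ &\bigvee_{j=1}^{7}\exists\mathbf{y}\in D\,
\bigl(U_j(\mathbf{y})\wedge j+\code{\mathbf{y}}\le t<j+\code{\mathbf{y}}+\delta\bigr).
\end{aligned}
\]
Substitute this expression for each atom $p(t)$, with fresh bound variables. The result does not
depend on $\beta$ or $\fA$, and $\delta$ is its only free variable. It has \emph{restricted}
quantifiers over $D$ and \emph{unrestricted} quantifiers over $\Q$. Its atoms are linear comparisons
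and formulas $U_j(\mathbf{y})$, and only restricted variables occur in the latter.

\emph{Removing unrestricted quantifiers.} Write $\forall$ as $\neg\exists\neg$, and consider a
subformula $\exists z\,\mu$ in which $z$ is unrestricted and all quantifiers of $\mu$ are
restricted. Let $\mathbf{x}$ list the other free variables of $\mu$, and let $\mathbf{y}$ list its
bound variables. Solve each comparison in which $z$ has a nonzero coefficient, so that it compares
$z$ with an affine term $b_l(\mathbf{x},\mathbf{y})$ with rational coefficients. If there is no such
comparison, substitute $0$ for $z$ and drop the quantifier.

Otherwise, for fixed $\mathbf{x}$, the values $b_l(\mathbf{x},\mathbf{y})$ with $\mathbf{y}$ over
$D$ form a finite, non-empty set $Z$. As $z$ varies within one of the open intervals into which $Z$
divides $\Q$, no atom changes its truth value for any $\mathbf{y}$. Hence $\mu$ is constant there.
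It suffices to test the points of $Z$, the midpoints of pairs of them, and a point on each exterior
ray. Thus $\exists z\,\mu(z)$ is equivalent to
\[
\exists\mathbf{y}',\mathbf{y}''\in D\ \bigvee_{l,m}\ \bigvee_{c\in\{-1,0,1\}}
\mu\Bigl(\frac{b_l(\mathbf{x},\mathbf{y}')+b_m(\mathbf{x},\mathbf{y}'')}{2}+c\Bigr),
\]
where $\mathbf{y}'$ and $\mathbf{y}''$ are fresh. This formula has only restricted quantifiers, and
the atoms $U_j(\mathbf{y})$ are unaffected. Working from the inside out removes all unrestricted
quantifiers. The procedure does not depend on $\beta$ or $\fA$.

\emph{Removing arithmetic.} After denominators are cleared, each comparison tests the sign of an
expression
\[
c+c'\delta+\sum\nolimits_l c_ly_l
\]
with integer coefficients and restricted variables $y_l$. Choose $\beta\ge64$ larger than
$|c|+|c'|+\sum_l|c_l|$ for all of these finitely many expressions. Recall that $\delta=a_0$ lies
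below $D$ and that $1=a_{n+1}$ lies above it. Collect the coefficients of variables that have equal
values. If all resulting coefficients vanish, the expression is zero; otherwise
Lemma~\ref{lem:sparse} gives its sign. In both cases the sign is computable from the order and
equality relations among the $y_l$, independently of $n$. Replace each comparison by the disjunction
of the order types that make it true. The result is $\psi^\flat$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\emph{Part~1.} Use the symbols $U_1,\ldots,U_7$ and two binary symbols $O$ and $O'$. Let $\cS$ be a
recursively enumerable set of monotone sentences. Replacing $O(x,y)$ by $x<y$ and $O'(x,y)$ by
$\neg(x<y)$ turns $\cS$ into a set of sentences that are monotone in the sense of
Section~\ref{sec:tables}. Let $\theta$ be the sentence that Proposition~\ref{prop:ordered} gives for
this set. Let $\theta'$ state that one of the following holds:
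\begin{enumerate}
\item[(a)] $O$ and $O'$ intersect;
\item[(b)] $O\cup O'$ contains all pairs, $O$ is a strict linear order, and $\theta$ holds with $O$
  as the order.
\end{enumerate}
Condition~(a) is preserved when tuples are added. If (b) holds and adding tuples does not make (a)
true, then $O$ and $O'$ are unchanged, and (b) is preserved because $\theta$ is monotone. So
$\theta'$ is monotone. The replacement above turns $\theta'$ into a sentence equivalent to $\theta$.
Hence $\theta'$ has no equivalent in $\cS$.

\emph{Part~2.} We use successor and endpoint relations to prevent the non-blank part from growing,
as in the standard counterexample to preservation under extensions
\citep{tait1959,dawar2021}. The vocabulary consists of $U_1,\ldots,U_7$, binary symbols $<$ and $N$,
and unary symbols $F$ and $G$. Let $\mathsf{ax}$ be the universal sentence stating that $<$ is a
strict linear order, that each element has exactly one letter, and that
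\begin{itemize}
\item $F(x)$ implies that $x$ is the least non-blank element;
\item $G(x)$ implies that $x$ is the greatest non-blank element;
\item $N(x,y)$ implies that $x$ is non-blank and $y$ is the next non-blank element.
\end{itemize}
Let $\mathsf{tot}$ state that a non-blank element exists and that the converses of these three
implications hold. Put
\[
\theta''_\Pi:=\neg\mathsf{ax}\vee(\mathsf{tot}\wedge\theta_\Pi).
\]

We claim that $\theta''_\Pi$ is preserved under extensions when $\Pi$ is unsolvable. Let
$\fA\models\theta''_\Pi$ be an induced substructure of $\fB$. We may assume that
$\fB\models\mathsf{ax}$. Then $\fA\models\mathsf{ax}$, so
$\fA\models\mathsf{tot}\wedge\theta_\Pi$. The tuples of $F$, $G$, and $N$ persist in $\fB$, and
$\mathsf{ax}$ leaves no place for a new non-blank element. Thus all new elements are blank, and
$\fB\models\mathsf{tot}$. Obtain $\fC$ from $\fB$ by deleting the tuples of $P_0$ and $P_1$ that
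contain a new element. Then $\fC$ is $\fA$ with idle blanks added, which does not affect
$\theta_\Pi$. Since $\fC\sqsubseteq\fB$, Proposition~\ref{prop:monotone} gives
$\fB\models\theta_\Pi$. This proves the claim.

Now let $\cS$ be a recursively enumerable set of sentences preserved under extensions. Expand the
test structures $\fA_0(w)$ and $\fB_0(w)$ by the unique relations $F,G,N$ that satisfy
$\mathsf{ax}\wedge\mathsf{tot}$. These relations are first-order definable, so
Lemma~\ref{lem:decidable} applies to the expansions. Hence the set $W$ of instances that some member
of $\cS$ $0$-separates is recursively enumerable.

If $w$ is a solution of an instance, delete from the block of each cell $(u,v)$ of $\fB_0(w)$ the
element that carries the color $1-\sigma(u)$. The induced substructure is isomorphic to $\fA_0(w)$,
including $F$, $G$, and $N$. No member of $\cS$ can therefore $0$-separate a solvable instance, and
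all members of $W$ are unsolvable. Lemma~\ref{lem:diagonal} gives an unsolvable $\Pi\notin W$. The
sentence $\theta''_\Pi$ is preserved under extensions, and it $0$-separates $\Pi$ by
Lemma~\ref{lem:separates}. Hence it has no equivalent in $\cS$. \qed

\begin{thebibliography}{99}\small

\bibitem[Ajtai and Gurevich(1987)]{ajtai1987}
Ajtai, M., Gurevich, Y., 1987. Monotone versus positive. Journal of the ACM 34, 1004--1015.

\bibitem[Bar-Hillel et~al.(1961)]{barhillel1961}
Bar-Hillel, Y., Perles, M., Shamir, E., 1961. On formal properties of simple phrase structure
grammars. Zeitschrift f\"ur Phonetik, Sprachwissenschaft und Kommunikationsforschung 14, 143--172.

\bibitem[Benedikt et~al.(1998)]{benedikt1998}
Benedikt, M., Dong, G., Libkin, L., Wong, L., 1998. Relational expressive power of constraint query
languages. Journal of the ACM 45, 1--34.

\bibitem[B\"uchi(1960)]{buchi1960}
B\"uchi, J.R., 1960. Weak second-order arithmetic and finite automata. Zeitschrift f\"ur
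mathematische Logik und Grundlagen der Mathematik 6, 66--92.

\bibitem[Dawar and Sankaran(2021)]{dawar2021}
Dawar, A., Sankaran, A., 2021. Extension preservation in the finite and prefix classes of first
order logic. In: Computer Science Logic (CSL 2021).

\bibitem[Droste and Zhang(2026)]{droste2026}
Droste, M., Zhang, G.-Q., 2026. Discrete linear ensemble logic. arXiv:2608.11496.

\bibitem[Dvorkin(2026)]{dvorkin2026}
Dvorkin, L., 2026. Monotonicity versus positivity in modal logics. arXiv:2602.02837.

\bibitem[Iosti et~al.(2025)]{iosti2025}
Iosti, S., Kuperberg, D., Moreau, Q., 2025. Positive and monotone fragments of FO and LTL. In:
International Colloquium on Automata, Languages, and Programming (ICALP 2025).

\bibitem[Kuperberg(2023)]{kuperberg2023}
Kuperberg, D., 2023. Positive first-order logic on words and graphs. Logical Methods in Computer
Science 19(3).

\bibitem[Libkin(2004)]{libkin2004}
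Libkin, L., 2004. Elements of Finite Model Theory. Springer.

\bibitem[Lyndon(1959)]{lyndon1959}
Lyndon, R.C., 1959. Properties preserved under homomorphism. Pacific Journal of Mathematics 9,
143--154.

\bibitem[Paredaens et~al.(1998)]{paredaens1998}
Paredaens, J., Van den Bussche, J., Van Gucht, D., 1998. First-order queries on finite structures
over the reals. SIAM Journal on Computing 27, 1747--1763.

\bibitem[Post(1946)]{post1946}
Post, E.L., 1946. A variant of a recursively unsolvable problem. Bulletin of the American
Mathematical Society 52, 264--268.

\bibitem[Rosen and Weinstein(1995)]{rosen1995}
Rosen, E., Weinstein, S., 1995. Preservation theorems in finite model theory. In: Logic and
Computational Complexity, LNCS 960. Springer.

\bibitem[Rossman(2008)]{rossman2008}
Rossman, B., 2008. Homomorphism preservation theorems. Journal of the ACM 55(3).

\bibitem[Sipser(2013)]{sipser2013}
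Sipser, M., 2013. Introduction to the Theory of Computation, third edition. Cengage.

\bibitem[Stolboushkin(1995)]{stolboushkin1995}
Stolboushkin, A.P., 1995. Finitely monotone properties. In: Logic in Computer Science (LICS 1995).

\bibitem[Stolboushkin and Taitslin(1999)]{stolboushkin1999}
Stolboushkin, A.P., Taitslin, M.A., 1999. Finite queries do not have effective syntax. Information
and Computation 153, 99--116.

\bibitem[Tait(1959)]{tait1959}
Tait, W.W., 1959. A counterexample to a conjecture of Scott and Suppes. Journal of Symbolic Logic
24, 15--16.

\bibitem[Zhang(2024)]{zhang2024}
Zhang, G.-Q., 2024. Temporal ensemble logic. arXiv preprint.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Zhang, G.-Q., Hao, X., Huang, Y., Li, X., Cui, L., 2026. Rational Ensemble Logic for cohort
discovery with real-world electrophysiology data. arXiv preprint, November 2026.

\end{thebibliography}

\end{document}
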